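# The Information Content of Finite Width Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** How wide must a neural network be before it stores the same amount of information as an infinitely wide one? The information content of a trained network is the negative log probability that random weights fit the training data. At infinite width this probability is a Gaussian integral. But it is exponentially small, so central limit theorems do not carry it over to networks of realistic size. This paper compares the information content $\mathcal I_W$ at width $W$ with its limit $\mathcal I_\infty$, for relu networks of any depth and for every labelling of the data. There are two thresholds. Once $W\gg\mathcal I_\infty$, the finite network stores at most $(1+o(1))\,\mathcal I_\infty$, and so inherits the infinite width generalisation bound. Once $W\gg\mathcal I_\infty^2$, the two quantities agree to leading order. The hidden factors are polynomial in the depth and the inverse angle between inputs, and only polylogarithmic in the number of datapoints. The quadratic threshold is sharp at every depth, and under a probit likelihood it needs no separation between inputs. The linear threshold is sharp at depth two. The proofs rest on a new stability inequality for Gaussian orthant probabilities.

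## 1 Introduction

A classifier generalises when the information it extracts from the training set is small compared to the number of datapoints. Bernstein and Yue (2021), following Valle-Pérez et al. (2019), turned this principle into a calculation. They wrote the information content of an infinitely wide network as the negative log probability of a Gaussian orthant, and found that the resulting generalisation bound tracks the behaviour of finite networks.

This leaves a gap between the theorem and the networks that it is meant to explain. *Does a finite network store the amount of information that the Gaussian calculation predicts?*

For a fixed dataset, the two agree in the limit of large width. The difficulty lies in the rate. A solution space with information content $\mathcal I$ has probability $\mathrm e^{-\mathcal I}$, while the Gaussian approximation has additive error of order $1/\text{width}$. The direct argument therefore needs a width exponential in $\mathcal I$. And when there are more datapoints than neurons per layer, the kernel of the finite network is singular, so it is not a small multiplicative perturbation of its limit.

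This paper proves two rules of thumb. The infinite width generalisation bound is valid for a finite network provided that:

$$\#\,\text{neurons per layer}\;\gg\;\#\,\text{bits}. \tag{1}$$

And the infinite width calculation returns the true information content provided that:

$$\#\,\text{neurons per layer}\;\gg\;(\#\,\text{bits})^2. \tag{2}$$

In both rules, the bits are counted at infinite width. The number of datapoints enters only through its logarithm, so the training set may be vastly larger than the network. Between the two thresholds, a finite network can store far less than its limit, but it cannot store appreciably more.

Section 2 reviews earlier work, and Section 3 fixes the definitions. Section 4 develops a perturbation theory for Gaussian orthants. Section 5 states the main result (Theorem 3) and its consequences. Section 6 shows that the exponents in (1) and (2) cannot be lowered. The proofs are collected in Appendix A.

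## 2 Related Work

*When may a large system be treated as an infinite one?*

**Information in a wide network.** Randomly sampled wide networks converge to Gaussian processes (Neal, 1994; Lee et al., 2018). Valle-Pérez et al. (2019), Valle-Pérez and Louis (2020) and Bernstein and Yue (2021) use this limit to evaluate PAC-Bayes bounds. Working directly at finite width, Buzaglo et al. (2024) and Madhow and Wang (2026) bound the information content when a narrow teacher generates the labels. Their bounds grow with the width of the student.

**Finite width corrections.** Quantitative central limit theorems for networks give additive errors (Basteri and Trevisan, 2024; Favaro et al., 2025). Convergence of posteriors (Hron et al., 2020) and large deviation principles (Macci et al., 2024; Papagiannouli et al., 2026) are known for a fixed set of inputs. Daniely et al. (2016) prove entrywise concentration of the kernel, which transfers large margin solutions to finite width but does not determine their volume.

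For datasets that grow with the width, the evidence has been computed exactly for linear networks (Hanin and Zlokapa, 2023), perturbatively for shaped nonlinearities (Hanin and Jiang, 2026), and by statistical mechanics (Pacelli et al., 2023). These theories are organised around the ratio of datapoints to width. Van Meegen and Sompolinsky (2024) and Rubin et al. (2025) describe solutions carried by a few specialised neurons, and the latter paper derives square root scalings with width heuristically. The example in Theorem 5(a) uses their mechanism.

**Gaussian comparison in high dimension.** Smoothing and interpolation give approximations over rectangles with logarithmic dependence on dimension (Chernozhukov et al., 2017). Fang and Koike (2021) obtain a nearly Lipschitz comparison of Gaussian laws by exploiting the least eigenvalue along the interpolation, and that device is borrowed here. Those bounds are additive. Cramér-type refinements (Kuchibhotla et al., 2021) control the rare event that *some* coordinate is large. Information content concerns the rare event that *every* coordinate has the right sign.

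**This paper's contributions.** The main contribution is a two-sided comparison of finite and infinite width information content, uniform over labellings (Theorems 3 and 4). It appears to be the first to give relative accuracy at a width set by the information content itself. The main technical contribution is a stability inequality for orthant probabilities that remains useful however small they are (Lemma 1). It is stated in a distance between kernels that a random layer barely disturbs. That last fact is proved by the restricted isometry argument of Rudelson and Vershynin (2008), for which Brugiapaglia et al. (2021) give sharper logarithms.

## 3 Information: Finite & Infinite Width

Consider the $L$-layer perceptron with $W$ units in each hidden layer and one output:

$$z^{(1)}(x)=\frac{1}{\sqrt{d_0}}M^{(1)}x,\qquad z^{(l)}(x)=\frac1{\sqrt W}M^{(l)}\varphi\big(z^{(l-1)}(x)\big).$$

Here $\varphi(z)=\sqrt2\max(0,z)$, and under the prior $\mathbb P$ all weights are iid $\mathcal N(0,1)$. A training set $S$ consists of inputs $x_1,\dots,x_n\in\mathbb R^{d_0}$ of norm $\sqrt{d_0}$, with labels $c\in\{\pm1\}^n$. Throughout, $n,L,W\ge2$, and $C$ denotes a universal constant that may change between appearances.

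**Definition 1.** The *version space* $V_S$ is the set of weights with $c_i\,z^{(L)}(x_i)>0$ for all $i$. Its *information content* is $\mathcal I_W:=\ln(1/\mathbb P[V_S])$.

**Definition 2.** The *information content of a kernel*, meaning a positive semidefinite matrix $K\in\mathbb R^{n\times n}$, is

$$\mathcal I(K):=-\ln\mathbb P_{z\sim\mathcal N(0,K)}[c_iz_i>0\text{ for all }i].$$

Both quantities lie in $[\ln2,\infty]$, and $1/\infty$ is read as zero.

The layers of the network define random kernels:

$$(\hat K_0)_{ij}=\frac{x_i^Tx_j}{d_0},\qquad(\hat K_l)_{ij}=\frac1W\,\varphi\big(z^{(l)}(x_i)\big)^T\varphi\big(z^{(l)}(x_j)\big).$$

Given the first $l$ layers, the units of the next layer have iid $\mathcal N(0,\hat K_l)$ pre-activations on the training set. Writing $\hat K:=\hat K_{L-1}$, it follows that:

$$\mathrm e^{-\mathcal I_W}=\mathbb E\,\mathrm e^{-\mathcal I(\hat K)}. \tag{3}$$

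An infinitely wide layer acts by the map $\mathcal T(K):=\mathbb E_{g\sim\mathcal N(0,K)}[\varphi(g)\varphi(g)^T]$. On kernels with unit diagonal, $\mathcal T$ applies the following function entrywise (Cho and Saul, 2009):

$$h(s)=\tfrac1\pi\left[\sqrt{1-s^2}+s(\pi-\arccos s)\right].$$

Set $\Sigma_l:=\mathcal T^l(\hat K_0)$ and $\Sigma:=\Sigma_{L-1}$. The quantity studied by Bernstein and Yue (2021) is $\mathcal I_\infty:=\mathcal I(\Sigma)$.

Information content controls generalisation through the following known result (Langford and Seeger, 2001; Valle-Pérez et al., 2019), quoted in the form of Bernstein and Yue (2021, Theorem 1).

**Theorem 1 (Realisable PAC-Bayes).** *Let $\varepsilon(V_S)$ be the population error averaged over $\mathbb P[\,\cdot\mid V_S]$. With probability at least $1-\delta$ over an iid training set, whenever $\mathcal I_W<\infty$,*

$$\varepsilon(V_S)\le\frac{\mathcal I_W+\ln(2n/\delta)}{n-1}.$$

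Finally, let $\theta\in[0,\pi/2]$ be the smallest angle between the lines spanned by two of the inputs, and define:

$$\Gamma:=L+2/\theta,\qquad\ell:=\ln(nLW).$$

Every statement involving $\Gamma$ assumes that $\theta>0$.

## 4 Information via Kernel Perturbation

Equation 3 suggests a plan: show that $\hat K$ is close to $\Sigma$, and that close kernels have similar information content. The plan depends on choosing the right notion of closeness.

### 4.1 A Distance Between Kernels

**Definition 3.** Write $\|t\|_K:=\sqrt{t^TKt}$. The distance between kernels $K$ and $K'$ is

$$\rho(K,K'):=\sup_{\|t\|_1\le1}\big|\,\|t\|_K-\|t\|_{K'}\big|.$$

By duality, $\rho\le r$ says that any function of norm at most one for either kernel can be matched by such a function for the other, to within $r$ at every datapoint. In particular, a kernel of low rank can be close to one of full rank.

### 4.2 Stability of Gaussian Orthant Probabilities

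**Lemma 1 (Orthant stability).** *Let $K$ have unit diagonal and satisfy $K\succeq\lambda\mathbb I$ with $\lambda>0$. Let $K'$ be any kernel with $\rho(K,K')\le r$, where $0<r\le1$. Then for every labelling,*

$$\left|\frac1{\sqrt{\mathcal I(K)}}-\frac1{\sqrt{\mathcal I(K')}}\right|\le\frac{C\ln(2n)}{\lambda}\;r\ln\frac{\mathrm e}r.$$

To gain intuition, think of each datapoint as exerting a force that holds the Gaussian vector inside the orthant. Ignoring $\lambda$ and logarithms, the vector of forces $F$ has $\|F\|_1\lesssim\mathcal I$. Because an orthant is invariant under scaling, the forces largely cancel, and $\|F\|_K\lesssim\sqrt{\mathcal I}$. Perturbing the kernel then changes the information content by about $r\|F\|_1\|F\|_K\lesssim r\,\mathcal I^{3/2}$. So $\mathcal I^{-1/2}$ changes by about $r$.

### 4.3 The Kernel of a Finite Network

**Lemma 2 (Kernel concentration).** *Let $u\ge1$, and set $\eta:=C\,\Gamma^2\ell^4\sqrt{u/W}$. If $\eta\le1/(50\Gamma)$, then with probability at least $1-\mathrm e^{-u}/W$,*

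$$\rho(\hat K_l,\Sigma_l)\le\eta\qquad\text{for all }0\le l\le L-1.$$

Entrywise concentration alone would give $(u/W)^{1/4}$ in place of $\sqrt{u/W}$. That would cost an extra power of the information content in both (1) and (2).

## 5 Information at Finite Width

### 5.1 Neural Information Content

First suppose that the hidden layers are sampled once and frozen, so that only the output layer learns. The information content is then $\mathcal I(\hat K)$.

**Theorem 2 (Frozen hidden layers).** *Let $u\ge1$. With probability at least $1-\mathrm e^{-u}/W$ over the hidden layers, simultaneously for all $2^n$ labellings,*

$$\left|\frac1{\sqrt{\mathcal I(\hat K)}}-\frac1{\sqrt{\mathcal I_\infty}}\right|\le C\,\Gamma^5\ell^8\sqrt{\frac uW}.$$

When every layer learns, rare hidden layers may dominate the average in Equation 3. Accounting for them gives the main result.

**Theorem 3 (Finite width information content).** *Let $\Lambda:=C\,\Gamma^5\ell^8$, for a suitable universal constant $C$. For every depth, width and labelling,*

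$$\frac1{\sqrt{\mathcal I_W}}\ge\frac1{\sqrt{\mathcal I_\infty}}-\frac\Lambda{\sqrt W}\qquad\text{and}\qquad\frac1{\mathcal I_W}\le\frac1{\mathcal I_\infty}+\frac\Lambda{\sqrt W}. \tag{4}$$

*In particular, for $0<\gamma\le1$:*

$$W\ge(4\Lambda/\gamma)^2\,\mathcal I_\infty\quad\Longrightarrow\quad\mathcal I_W\le(1+\gamma)\,\mathcal I_\infty, \tag{5}$$

$$W\ge(\Lambda/\gamma)^2\,\mathcal I_\infty^2\quad\Longrightarrow\quad\mathcal I_W\ge\mathcal I_\infty/(1+\gamma). \tag{6}$$

The thresholds differ for a simple reason. To show that solutions are plentiful, it is enough to inspect typical hidden layers, which corresponds to $u\approx1$. To show that they are scarce, one must inspect hidden layers as rare as the solutions themselves, which corresponds to $u\approx\mathcal I$.

Since information content is at least $\ln2$, the two inequalities in (4) also give:

$$\left|\frac1{\mathcal I_W}-\frac1{\mathcal I_\infty}\right|\le\frac{3\Lambda}{\sqrt W}. \tag{7}$$

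An orthant probability is a log-concave integral, so it can be estimated in randomised polynomial time (Lovász and Vempala, 2006). Above the quadratic threshold, that estimate gives the information content of the finite network to small relative error, even though its version space need not be convex.

### 5.2 Arbitrary Inputs

The factor $\Lambda$ is large when two inputs are nearly parallel. This dependence disappears if independent $\mathcal N(0,\sigma^2)$ noise is added to each output, which is the *probit likelihood* of Gaussian process classification. Define:

$$\mathcal I_W^\sigma:=-\ln\mathbb E\,\mathrm e^{-\mathcal I(\hat K+\sigma^2\mathbb I)},\qquad\mathcal I_\infty^\sigma:=\mathcal I(\Sigma+\sigma^2\mathbb I).$$

**Theorem 4 (Arbitrary inputs).** *Let $0<\sigma\le1$. For any inputs of norm $\sqrt{d_0}$ and any labels,*

$$\left|\frac1{\sqrt{\mathcal I^\sigma_W}}-\frac1{\sqrt{\mathcal I^\sigma_\infty}}\right|\le\frac{C\,L\,\ell^4}{\sigma^2\,W^{1/4}}.$$

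In words, rule (2) holds with no condition on the geometry of the data. The relative error is at most $\gamma\le1$ once $W\ge(CL\ell^4/\sigma^2\gamma)^4\,(\mathcal I^\sigma_\infty)^2$.

### 5.3 Generalisation, Simplicity Bias & Prediction

Theorem 3 holds for each training set individually, so its hypotheses may be checked after seeing the data. Substituting (5) into Theorem 1 gives the first consequence. In all three corollaries, $0<\gamma\le1$.

**Corollary 1 (Generalisation bound).** *With probability at least $1-\delta$ over an iid training set, the following holds. If $W\ge(4\Lambda/\gamma)^2\mathcal I_\infty$, then the width $W$ network can fit the data, and its solutions have average test error*

$$\varepsilon(V_S)\le\frac{(1+\gamma)\,\mathcal I_\infty+\ln(2n/\delta)}{n-1}.$$

Any upper bound on $\mathcal I_\infty$ may be inserted here, including the closed form of Bernstein and Yue (2021).

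Since $n$ appears only inside a logarithm, the training set may even be an entire input domain. Take the inputs $(x,1)$ for all $x\in\{\pm1\}^d$. Then $n=2^d$ and $\theta\ge2/\sqrt{d+1}$, so $\Lambda$ is polynomial in $d$, $L$ and $\ln W$. Equation 7 now describes the prior over Boolean functions.

**Corollary 2 (Simplicity bias).** *Let $P_W(f)$ and $P_\infty(f)$ be the probabilities that a random network of width $W$, or of infinite width, computes the Boolean function $f$. If either is at least $\exp(-\gamma\sqrt W/(6\Lambda))$, then*

$$P_\infty(f)^{1+\gamma}\le P_W(f)\le P_\infty(f)^{1/(1+\gamma)}.$$

At a larger width, individual predictions agree too.

**Corollary 3 (Predictions).** *Add a test input $x_0$ of norm $\sqrt{d_0}$, and compute $\Lambda$ on all $n+1$ inputs. Let $c_0$ be the label favoured by the infinite width posterior. Let $\pi_W$ and $\pi_\infty$ be the probabilities that a random solution gives $x_0$ this label. If $W\ge(48\Lambda/\gamma)^2\,\mathcal I_\infty^4$, then $|\pi_W-\pi_\infty|\le\gamma$.*

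## 6 Sharpness

Could a better argument lower the exponents? The following examples show that it could not.

**Theorem 5 (Sharpness).**

*(a) Fix any $L\ge2$ and $\sigma\in[0,1]$. For all large $W$, there is a training set with $\theta\ge\pi/3$ and $n\le W$ such that*

$$\mathcal I_W^\sigma\le\sqrt W\ln^4W,\qquad\text{while}\qquad\sqrt W\ln^5W\le\mathcal I^\sigma_\infty\le\sqrt W\ln^8W.$$

*(b) Let $L=2$. For all large $W$, there is a training set with $\theta\ge\pi/3$ and $n\le W^2$ such that $\mathcal I_W=\infty$, while $\mathcal I_\infty\le W\ln^4W$.*

In part (a), the width is within logarithmic factors of $\mathcal I_\infty^2$, and yet $\mathcal I_W/\mathcal I_\infty\to0$. The example has only about $\sqrt W$ datapoints, so having far more neurons than data does not guarantee that the Gaussian calculation is accurate. By Theorem 2, typical frozen hidden layers would store $(1+o(1))\,\mathcal I_\infty$ on the same data. The saving therefore comes from learning features.

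## 7 Conclusion

This paper has determined how wide a relu network must be, in the worst case, for the Gaussian orthant formula to give its information content. Up to the stated factors, the answer is the square of that information content. The one-sided comparison needed for generalisation holds much earlier, at a width linear in the information content.

The powers of $\Gamma$ and $\ell$ have not been optimised, and they are too large to certify networks of practical size numerically. The linear threshold has been shown to be necessary only at depth two. Deeper networks have about $W^2$ weights per layer, and it remains open whether they satisfy (5) at smaller widths.

## References

P. Bartlett, N. Harvey, C. Liaw and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *Journal of Machine Learning Research*, 2019.

A. Basteri and D. Trevisan. Quantitative Gaussian approximation of randomly initialized deep neural networks. *Machine Learning*, 2024.

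J. Bernstein and Y. Yue. Computing the information content of trained neural networks. *arXiv:2103.01045*, 2021.

S. Brugiapaglia, S. Dirksen, H. C. Jung and H. Rauhut. Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs. *Applied and Computational Harmonic Analysis*, 2021.

G. Buzaglo et al. How uniform random weights induce non-uniform bias: Typical interpolating neural networks generalize with narrow teachers. *International Conference on Machine Learning*, 2024.

V. Chernozhukov, D. Chetverikov and K. Kato. Central limit theorems and bootstrap in high dimensions. *Annals of Probability*, 2017.

Y. Cho and L. Saul. Kernel methods for deep learning. *Neural Information Processing Systems*, 2009.

A. Daniely, R. Frostig and Y. Singer. Toward deeper understanding of neural networks: The power of initialization and a dual view on expressivity. *Neural Information Processing Systems*, 2016.

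X. Fang and Y. Koike. High-dimensional central limit theorems by Stein's method. *Annals of Applied Probability*, 2021.

S. Favaro, B. Hanin, D. Marinucci, I. Nourdin and G. Peccati. Quantitative CLTs in deep neural networks. *Probability Theory and Related Fields*, 2025.

B. Hanin and T. Jiang. Bayesian inference with shaped deep non-linear MLPs. *arXiv:2605.30860*, 2026.

B. Hanin and A. Zlokapa. Bayesian interpolation with deep linear networks. *Proceedings of the National Academy of Sciences*, 2023.

S. Hayou, A. Doucet and J. Rousseau. On the impact of the activation function on deep neural networks training. *International Conference on Machine Learning*, 2019.

J. Hron, Y. Bahri, R. Novak, J. Pennington and J. Sohl-Dickstein. Exact posterior distributions of wide Bayesian neural networks. Preprint, 2020.

A. K. Kuchibhotla, S. Mukherjee and D. Banerjee. High-dimensional CLT: Improvements, non-uniform extensions and large deviations. *Bernoulli*, 2021.

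J. Langford and M. Seeger. Bounds for averaging classifiers. Technical report, Carnegie Mellon University, 2001.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

J. Lee et al. Deep neural networks as Gaussian processes. *International Conference on Learning Representations*, 2018.

L. Lovász and S. Vempala. Fast algorithms for logconcave functions: Sampling, rounding, integration and optimization. *Foundations of Computer Science*, 2006.

C. Macci, B. Pacchiarotti and G. L. Torrisi. Large and moderate deviations for Gaussian neural networks. Preprint, 2024.

S. Madhow and Y.-X. Wang. "Deep lifts": Neural networks can generalize even with the dumbest optimizer. *arXiv:2610.23009*, 2026.

R. M. Neal. *Bayesian Learning for Neural Networks*. Ph.D. thesis, University of Toronto, 1994.

S. Oymak and M. Soltanolkotabi. Toward moderate overparameterization: Global convergence guarantees for training shallow neural networks. *IEEE Journal on Selected Areas in Information Theory*, 2020.

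R. Pacelli et al. A statistical mechanics framework for Bayesian deep neural networks beyond the infinite-width limit. *Nature Machine Intelligence*, 2023.

K. Papagiannouli, D. Trevisan and G. P. Zitto. Beyond NNGP: Large deviations and feature learning in Bayesian neural networks. *arXiv:2602.22925*, 2026.

N. Rubin, O. Davidovich and Z. Ringel. Mitigating the curse of detail: Scaling arguments for feature learning and sample complexity. *arXiv:2512.04165*, 2025.

M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Communications on Pure and Applied Mathematics*, 2008.

G. Valle-Pérez, C. Q. Camargo and A. A. Louis. Deep learning generalizes because the parameter-function map is biased towards simple functions. *International Conference on Learning Representations*, 2019.

G. Valle-Pérez and A. A. Louis. Generalization bounds for deep learning. *arXiv:2012.04115*, 2020.

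A. van Meegen and H. Sompolinsky. Coding schemes in neural networks learning classification tasks. *arXiv:2406.16689*, 2024.

## Appendix A: Proofs

The proofs use symmetrisation, Dudley's entropy bound and Gaussian concentration (Ledoux and Talagrand, 1991). The last states that an $a$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $a\sqrt{2u}$ with probability at most $\mathrm e^{-u}$. The same holds with the median in place of the mean.

### A.1 Orthant Stability

**Proof of Lemma 1.** Conjugating both kernels by $\operatorname{diag}(c)$ preserves the hypotheses, so take all labels to be $+1$. Put $\nu:=\ln(2n)\ge1$. The left-hand side is at most $(\ln2)^{-1/2}$ and $\lambda\le1$, so it may be assumed that $r\le1/(2\sqrt\nu)$.

For positive definite $A$ and $b\in\mathbb R$, define:

$$p(A,b):=\mathbb P_{z\sim\mathcal N(0,A)}[z_i>b\text{ for all }i],\qquad J:=1-\ln p,\qquad G:=J^{-1/2}.$$

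*Step 1: the size of the forces.* Suppose that $A\succeq\tau^2\mathbb I$ with $0<\tau\le1$, that all $A_{ii}\le4$, and that $|b|\le1$. Let $\Phi$ be the standard Normal distribution function, and let $\psi:=-\ln\Phi$. Integrating out an independent $\mathcal N(0,\tau^2\mathbb I)$ component of $z$ gives:

$$p=\mathbb E\,\mathrm e^{-U(y)},\qquad U(y):=\sum_i\psi\Big(\frac{y_i-b}\tau\Big),\qquad y\sim\mathcal N(0,A-\tau^2\mathbb I).$$

The function $\psi$ is positive, decreasing and convex. For all real $s$ it satisfies:

$$|\psi'(s)|\le C\big(\sqrt\nu\,\psi(s)+1/n\big),\qquad\psi''(s)\le C\big(\nu\,\psi(s)+1/n\big). \tag{8}$$

To check this, write $m:=-\psi'=\Phi'/\Phi$, so that $\psi''=m(m+s)$. There are three ranges.

- For $s\le1$, one has $\psi\ge(1+s^2)/C$ and $m\le C(1+|s|)$.
- For $s\ge1$, one has $m\le2\Phi'(s)$ and $\psi\ge1-\Phi(s)\ge\Phi'(s)/(2s)$. Hence $m\le4s\psi$ and $\psi''\le2sm\le8s^2\psi$. This settles $1\le s\le2\sqrt\nu$.
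- For $s>2\sqrt\nu$, both $m$ and $\psi''$ are at most $4s\Phi'(s)\le C\mathrm e^{-s^2/4}\le C/n$.

Let $\langle f\rangle:=\mathbb E[f\mathrm e^{-U}]/p$ denote the tilted expectation. Under the tilt, the event $U>J+x$ has probability at most $\mathrm e^{-J-x}/p\le\mathrm e^{-x}$. Therefore $\langle U^2\rangle\le CJ^2$. Put $F:=-\nabla U$ and $H_i:=\partial_{ii}U$, all of whose entries are nonnegative. Summing (8) over coordinates gives:

$$\big\langle\|F\|_1^2\big\rangle\le\frac{C\nu J^2}{\tau^2},\qquad\sum_i\langle H_i\rangle\le\frac{C\nu J}{\tau^2}. \tag{9}$$

*Step 2: the forces cancel.* Differentiating a Gaussian density with respect to its covariance, in a symmetric direction $E$, is the same as applying $\frac12\sum_{ij}E_{ij}\partial_i\partial_j$ to it. The spatial derivatives may be realised by shifting the mean of $y$. They pass inside the expectation because $\mathrm e^{-U}$ has bounded derivatives. Since $\partial_i\partial_j\mathrm e^{-U}=(F_iF_j-\delta_{ij}H_i)\mathrm e^{-U}$,

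$$\frac{\mathrm d}{\mathrm ds}J(A+sE,b)\Big|_{s=0}=\frac12\Big\langle\sum_iE_{ii}H_i-F^TEF\Big\rangle,\qquad\partial_bJ=\big\langle\|F\|_1\big\rangle. \tag{10}$$

Now $J(a^2A,ab)$ does not depend on $a>0$. Differentiating at $a=1$, and then using (9), yields:

$$\big\langle\|F\|_A^2\big\rangle=\sum_iA_{ii}\langle H_i\rangle+b\,\big\langle\|F\|_1\big\rangle\le\frac{C\nu J}{\tau^2}. \tag{11}$$

*Step 3: interpolation.* Let $E:=K'-K$ and $A_s:=K+sE$ for $0\le s<1$. Testing $\rho$ on coordinate vectors shows that $|E_{ii}|\le3r$ and $(A_s)_{ii}\le4$. So Steps 1 and 2 apply to $A_s$ with $\tau^2=(1-s)\lambda$.

The smaller of $\|F\|_K$ and $\|F\|_{K'}$ is at most $\|F\|_{A_s}$, and the two differ by at most $r\|F\|_1$. Therefore:

$$|F^TEF|\le2r\|F\|_1\|F\|_{A_s}+r^2\|F\|_1^2.$$

By (9), (10), (11) and Cauchy–Schwarz,

$$|\partial_sJ|\le\frac{C\nu}{(1-s)\lambda}\big(rJ^{3/2}+r^2J^2\big),\qquad\text{and so}\qquad|\partial_sG|\le\frac{C\nu}{(1-s)\lambda}\Big(r+\frac{r^2}G\Big).$$

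The locally Lipschitz function $\max(G,r)$ thus has derivative of magnitude at most $C\nu r/((1-s)\lambda)$ almost everywhere. Integrate up to $s=1-r^4$, and call the endpoint $A_*$. For $|b|\le1$, this gives $|G(A_*,b)-G(K,b)|\le C\nu\lambda^{-1}r\ln(\mathrm e/r)$.

Also, $|\partial_bG(K,b)|\le C\sqrt{\nu/\lambda}$ by (9) and (10). Setting $\beta:=2r\sqrt\nu\le1$, it follows that:

$$|G(A_*,\pm\beta)-G(K,0)|\le\frac{C\nu}\lambda\,r\ln\frac{\mathrm e}r. \tag{12}$$

*Step 4: the endpoint.* A draw from $\mathcal N(0,A_*)$ may be written as $\sqrt{1-r^4}\,z'+r^2z$, for independent $z'\sim\mathcal N(0,K')$ and $z\sim\mathcal N(0,K)$. By a union bound,

$$\mathbb P\big[r^2\|z\|_\infty\ge\beta\big]\le\mathrm e^{\nu-2\nu/r^2}\le q:=\mathrm e^{-1/r^2}.$$

Writing $p':=\mathrm e^{-\mathcal I(K')}$, this shows that $p(A_*,\beta)\le p'+q$ and $p'\le p(A_*,-\beta)+q$.

Let $g(p):=(1-\ln p)^{-1/2}$, an increasing function on $[0,1]$. If $p_1,p_2\in[0,1]$ and $p_1\le p_2+q$, then $g(p_1)\le g(p_2)+2r$. Indeed, if $p_2\le\sqrt q$ then $p_1\le2\sqrt q$, and so $g(p_1)\le\sqrt2\,r$. Otherwise $\ln p_1-\ln p_2\le\sqrt q\le r$, and $g$ is $\frac12$-Lipschitz in $\ln p$. Hence:

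$$G(A_*,\beta)-2r\le g(p')\le G(A_*,-\beta)+2r.$$

Together with (12), this proves the lemma with $(1+\mathcal I)^{-1/2}$ in place of $\mathcal I^{-1/2}$. The map $x\mapsto x/\sqrt{1-x^2}$ converts the first into the second, and it is Lipschitz on the relevant range $0\le x\le(1+\ln2)^{-1/2}$. ∎

### A.2 Kernel Concentration

Three auxiliary lemmas are needed. First note that $h'(s)=1-\frac1\pi\arccos s$ and $h''(s)=\frac1\pi(1-s^2)^{-1/2}$. Hence, on $[-1,1]$,

$$h(s)=\frac1\pi+\frac s2+\sum_{j\ge0}\frac{\binom{2j}j4^{-j}}{\pi(2j+1)(2j+2)}\,s^{2j+2}. \tag{13}$$

The coefficients are nonnegative and $h(1)=h'(1)=1$. These properties survive composition, so the $m$-fold iterate has the form:

$$h_m(s)=\sum_{k\ge0}b_ks^k,\qquad b_k\ge0,\qquad\sum_kb_k=\sum_kk\,b_k=1. \tag{14}$$

Below, $\odot$ denotes the entrywise product, which preserves positive semidefiniteness. The first lemma adapts known arguments (Hayou et al., 2019; Oymak and Soltanolkotabi, 2020).

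**Lemma 3 (The limiting kernel).** *For $0\le l\le L-1$, the off-diagonal entries of $\Sigma_l$ have magnitude at most $1-\Gamma^{-2}$. Moreover, $\Sigma\succeq\lambda\mathbb I$ with $1/\lambda\le C\,\Gamma^3\ln^{3/2}(2n)$.*

**Proof.** By (14), these entries have magnitude at most $1-a_l$, where $a_l:=1-h_l(\cos\theta)\in(0,1]$. For $a\in[0,1]$, one has $\arccos(1-a)\le\frac\pi2\sqrt a$. So by convexity of $h$,

$$a_{l+1}\ge a_l\,h'(1-a_l)\ge a_l\big(1-\tfrac12\sqrt{a_l}\big).$$

Since $(1-x)^{-1/2}\le1+x$ on $[0,\frac12]$, this gives $a_{l+1}^{-1/2}\le a_l^{-1/2}+\frac12$. As $a_0^{-1/2}\le2/\theta$, the first claim follows.

For $k\ge k_1:=\Gamma^2\ln(2n)$, the off-diagonal entries in each row of $\Sigma_{L-2}^{\odot k}$ have total magnitude at most $\frac12$. Thus $\Sigma_{L-2}^{\odot k}\succeq\frac12\mathbb I$. The coefficients of (13) of degree at least $k_1$ sum to at least $k_1^{-3/2}/C$. Expanding $\Sigma=h(\Sigma_{L-2})$ gives the second claim. ∎

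The next proof follows Rudelson and Vershynin (2008).

**Lemma 4 (One random layer).** *Let $A$ be a kernel with all $A_{ii}\le4$. Let $X_j=\varphi(g_j)$ for iid $g_1,\dots,g_W\sim\mathcal N(0,A)$, and put $\hat A:=\frac1W\sum_jX_jX_j^T$. Then $\rho(\hat A,\mathcal TA)$ has mean at most $C\ell^{7/2}/\sqrt W$. It exceeds its mean by more than $4\sqrt{u/W}$ with probability at most $\mathrm e^{-u}$.*

**Proof.** Write $K:=\mathcal TA=\mathbb E\hat A$. For $a>0$, define:

$$B_a:=\{t:\|t\|_1\le1,\ \|t\|_K\le a\},\qquad Z_a:=\sup_{t\in B_a}\big|\,\|t\|^2_{\hat A}-\|t\|_K^2\big|.$$

By symmetrisation, $\mathbb EZ_a\le2\,\mathbb E\sup_{B_a}|\frac1W\sum_j\epsilon_j(t^TX_j)^2|$ for iid signs $\epsilon_j$. Given the $X_j$, this process vanishes at $t=0$ and has sub-Gaussian increments in the metric

$$2\sqrt{(a^2+Z_a)/W}\;\|t-t'\|_X,\qquad\text{where }\|t\|_X:=\max_j|t^TX_j|.$$

Let $X_*:=\max_j\|X_j\|_\infty$, so that $\mathbb EX_*^2\le C\ell$. For $0<x\le1$, let $N(x)$ be the covering number of the unit $\ell_1$ ball in $\|\cdot\|_X$ at radius $xX_*$. A volume comparison gives $\ln N(x)\le n\ln(3/x)$.

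Maurey's argument gives a second bound. Each $t$ in the ball is the mean of a random element of $\{0,\pm e_1,\dots,\pm e_n\}$. By Hoeffding's inequality and a union bound over $j$, some average of $\lceil2\ln(4W)/x^2\rceil$ such elements lies within $xX_*$ of $t$. So $\ln N(x)\le C\ell^2/x^2$.

Splitting the integral at $x=n^{-1/2}$ shows that $\int_0^1\sqrt{\ln N(x)}\,\mathrm dx\le C\ell^2$. Dudley's bound and Cauchy–Schwarz then give:

$$\mathbb EZ_a\le r_0\sqrt{a^2+\mathbb EZ_a},\qquad r_0:=C\ell^{5/2}/\sqrt W.$$

Since $\mathbb EZ_a$ is finite, it follows that $\mathbb EZ_a\le r_0a+r_0^2$.

Take $a_k:=2^kr_0$. Because $\|t\|_K\le2$ on the unit $\ell_1$ ball, only $C\ell$ of these scales are needed. The difference $|\|t\|_{\hat A}-\|t\|_K|$ is at most $\sqrt{Z_{a_0}}$ when $\|t\|_K\le a_0$. It is at most $2Z_{a_k}/a_k$ when $a_k/2<\|t\|_K\le a_k$. Summing expectations over the scales gives $\mathbb E\rho\le C\ell\,r_0$, as claimed.

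For the tail, write $A_{ii'}=v_i^Tv_{i'}$ with $\|v_i\|_2\le2$. Then $\hat A$ is the Gram matrix of the vectors $\hat v_i:=\varphi(Mv_i)/\sqrt W$, for a standard Gaussian matrix $M$. Each $\hat v_i$ is a $\sqrt{8/W}$-Lipschitz function of $M$ in the Frobenius norm. Since $\|t\|_{\hat A}=\|\sum_it_i\hat v_i\|_2$, so is $\rho(\hat A,K)$. Gaussian concentration finishes the proof. ∎

Call a kernel *balanced* if $\sqrt{K_{ii}}\in[\frac12,2]$ for all $i$. It then factors as $K=DQD$, where $D$ is positive diagonal and the *correlation matrix* $Q$ has unit diagonal.

**Lemma 5 (Many infinite layers).** *Let $K$ and $K'$ be balanced, with $\rho(K,K')\le r$ and $0<r\le1$. Then their correlation matrices satisfy $\rho(Q,Q')\le10r$, and for every $m\ge0$:*

*(a) $\rho(\mathcal T^mK,\mathcal T^mK')\le C\sqrt r$.*

*(b) If the off-diagonal entries of $Q$ and $Q'$ have magnitude at most $1-\kappa$, then $\rho(\mathcal T^mK,\mathcal T^mK')\le Cr\sqrt{\ln(\mathrm e/r)/\kappa}$.*

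**Proof.** The distance obeys three rules:

1. $\rho(\sum_kb_kA_k,\sum_kb_kA_k')^2\le\sum_kb_k\,\rho(A_k,A_k')^2$ for $b_k\ge0$.
2. $\rho(DAD,D'A'D')\le\|D\|\,\rho(A,A')+\|D-D'\|\max_i\sqrt{A'_{ii}}$ for diagonal $D$ and $D'$.
3. $\rho(A\odot B,A'\odot B)\le\rho(A,A')$ for any kernel $B$ with unit diagonal.

The first two are triangle inequalities. For the third, note that $\|t\|_{A\odot B}^2=\mathbb E\|t\odot\xi\|_A^2$ for $\xi\sim\mathcal N(0,B)$. The triangle inequality in $L^2$ then bounds the difference of norms by $\rho(A,A')\,(\mathbb E\|t\odot\xi\|_1^2)^{1/2}\le\rho(A,A')\,\|t\|_1$.

Now write $K=DQD$ and $K'=D'Q'D'$. Testing on coordinate vectors gives $\|D-D'\|\le r$, and hence $\|D^{-1}-D'^{-1}\|\le4r$. Rule 2 gives $\rho(Q,Q')\le10r$. Exchanging one factor at a time by rule 3,

$$\rho_k:=\rho(Q^{\odot k},Q'^{\odot k})\le\min(10kr,1).$$

By homogeneity of the relu, $\mathcal T^mK=D\,h_m(Q)\,D$. So rules 1 and 2 give:

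$$\rho(\mathcal T^mK,\mathcal T^mK')\le r+2\Big(\sum_kb_k\rho_k^2\Big)^{1/2}.$$

For (a), use $\rho_k^2\le10kr$ together with (14).

For (b), put $k_0:=2\ln(\mathrm e/r)/\kappa$. If $k\le k_0$, then $\rho_k^2\le100\,k_0k\,r^2$. If $k>k_0$, then all entries of $Q^{\odot k}-Q'^{\odot k}$ have magnitude at most $2\mathrm e^{-\kappa k}\le r^2$, so $\rho_k^2\le r^2$. By (14), the sum is at most $(100k_0+1)r^2$. ∎

The bounds in Lemma 5 do not depend on $m$. This is what prevents an exponential loss in the depth.

**Proof of Lemma 2.** First observe that any kernel within distance $1/(50\Gamma)$ of $\Sigma_l$, for $l\le L-1$, is balanced. Its correlation matrix $Q$ lies within $1/(5\Gamma)$ of $\Sigma_l$. Testing on $t=(e_i\pm e_j)/2$ and using Lemma 3 gives:

$$\sqrt{\frac{1\pm Q_{ij}}2}\ge\frac1{\sqrt2\,\Gamma}-\frac1{5\Gamma}\ge\frac1{2\Gamma}.$$

So Lemma 5(b) applies to any two such kernels, with $\kappa=1/(2\Gamma^2)$.

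Put $r:=C\ell^{7/2}\sqrt{u/W}$, so that $\ln(\mathrm e/r)\le\ell$. Let $R:=C\,\Gamma\sqrt\ell\,r\ge r$ dominate the corresponding bound in Lemma 5(b). Choose the constant in $\eta$ so that $LR\le\eta$. Let $\mathcal E_l$ be the event that $\rho(\hat K_l,\mathcal T\hat K_{l-1})\le r$. The claim is that on $\mathcal E_1\cap\dots\cap\mathcal E_l$,

$$\rho(\mathcal T^m\hat K_l,\Sigma_{l+m})\le lR\qquad\text{for all }m\ge0. \tag{15}$$

This is trivial for $l=0$. Suppose that it holds for $l-1$ and that $\mathcal E_l$ occurs. Then $\mathcal T\hat K_{l-1}$ and $\hat K_l$ both lie within $lR\le\eta$ of $\Sigma_l$. Lemma 5(b) gives $\rho(\mathcal T^m\hat K_l,\mathcal T^{m+1}\hat K_{l-1})\le R$, and the triangle inequality proves (15) for $l$.

In particular, $\hat K_{l-1}$ is balanced on $\mathcal E_1\cap\dots\cap\mathcal E_{l-1}$. Condition on the first $l-1$ layers, and apply Lemma 4 with $u+\ln(LW)$ in place of $u$. This shows that $\mathcal E_l$ then fails with probability at most $\mathrm e^{-u}/(LW)$. A union bound over layers completes the proof. ∎

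### A.3 Neural Information Content

**Proof of Theorem 2.** Take $\eta$ from Lemma 2. If $\eta>1/(50\Gamma)$, the claimed bound exceeds $(\ln2)^{-1/2}$ for large enough $C$, and there is nothing to prove. Otherwise $\rho(\hat K,\Sigma)\le\eta$ with the stated probability, and this event does not involve the labels. Lemmas 1 and 3 bound the left-hand side by

$$C\cdot\Gamma^3\ell^{3/2}\cdot\ell^2\cdot\eta\le C\,\Gamma^5\ell^8\sqrt{u/W}.\qquad∎$$

**Proof of Theorem 3.** Write the bound of Theorem 2 as $\Lambda_0\sqrt{u/W}$. Two elementary facts will be used: $-\ln(1-1/W)\le2/W$, and $x\mapsto x^{-1/2}$ is 1-Lipschitz on $[\ln2,\infty)$.

For the first inequality, put $a:=\mathcal I_\infty^{-1/2}-\Lambda_0/\sqrt W$. It may be assumed that $a>0$. Theorem 2 with $u=1$, together with Equation 3, gives:

$$\mathrm e^{-\mathcal I_W}\ge(1-1/W)\,\mathrm e^{-1/a^2}.$$

Thus $\mathcal I_W\le a^{-2}+2/W$, and so $\mathcal I_W^{-1/2}\ge a-2/W$.

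For the second inequality, it may be assumed that $\mathcal I_W\le\mathcal I_\infty$, and the latter is finite by Lemma 3. Apply Theorem 2 with $u=2\mathcal I_W\ge1$, and put $a:=\mathcal I_\infty^{-1/2}+\Lambda_0\sqrt{2\mathcal I_W/W}$. By Equation 3,

$$\mathrm e^{-\mathcal I_W}\le\mathrm e^{-1/a^2}+\mathrm e^{-\mathcal I_W}/W.$$

Thus $a^{-2}\le\mathcal I_W+2/W$, and so:

$$\mathcal I_W^{-1/2}-\mathcal I_\infty^{-1/2}\le\Lambda_0\sqrt{2\mathcal I_W/W}+2/W.$$

Multiplying by $\mathcal I_W^{-1/2}+\mathcal I_\infty^{-1/2}\le2\,\mathcal I_W^{-1/2}$ gives $1/\mathcal I_W-1/\mathcal I_\infty\le3\Lambda_0/\sqrt W+5/W$. This proves (4).

The implications (5) and (6) follow by rearranging, using $(1-\gamma/4)^{-2}\le1+\gamma$. ∎

**Proof of Theorem 4.** Let $r:=C\ell^{7/2}/\sqrt W$ be three times the bound on the mean in Lemma 4, and let $R:=C\sqrt r$ for a large constant. It may be assumed that $LR\le\frac14$, since otherwise the theorem is trivial. For $1\le l\le L-1$ and $m=L-1-l$, define:

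$$Y_l:=\rho(\mathcal T^m\hat K_l,\mathcal T^{m+1}\hat K_{l-1}),\qquad\text{so that}\qquad\rho(\hat K,\Sigma)\le\sum_lY_l.$$

Condition on the first $l-1$ layers, and suppose that $Y_1,\dots,Y_{l-1}\le R$. The map $\mathcal T$ preserves diagonals, so the diagonal entries of $\hat K_{l-1}$ have square roots in $[\frac34,\frac54]$. By Markov's inequality, $\rho(\hat K_l,\mathcal T\hat K_{l-1})\le r\le\frac14$ with probability at least $\frac23$. Both kernels are then balanced. So by Lemma 5(a), the median of $Y_l$ is at most $C\sqrt r$.

Next, $Y_l$ is Lipschitz in the weights $M^{(l)}$. By (14), there is a map $\Psi$ from $\mathbb R^W$ into a Hilbert space such that:

$$\langle\Psi(v),\Psi(v')\rangle=\|v\|\|v'\|\,h_m\big(\cos\angle(v,v')\big).$$

Convexity gives $h(s)\ge s$, and hence $h_m(s)\ge s$. Expanding $\|\Psi(v)-\Psi(v')\|^2$ then shows that $\Psi$ is 1-Lipschitz. In the notation of Lemma 4, $\|t\|_{\mathcal T^m\hat K_l}=\|\sum_it_i\Psi(\hat v_i)\|$. Therefore $Y_l$ is $\sqrt{8/W}$-Lipschitz.

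Concentration about the median with $u=\sqrt W+\ell$ now gives $Y_l\le R$, except with probability $\mathrm e^{-\sqrt W}/(LW)$. Hence $\rho(\hat K,\Sigma)\le LR$, except with probability $\mathrm e^{-\sqrt W}/W$.

Adding $\sigma^2\mathbb I$ to both kernels and dividing by $1+\sigma^2$ does not increase $\rho$. So on the good event, Lemma 1 with $\lambda=\sigma^2/2$ places $\mathcal I(\hat K+\sigma^2\mathbb I)^{-1/2}$ between the two numbers

$$a_\pm:=(\mathcal I^\sigma_\infty)^{-1/2}\pm CL\ell^4\sigma^{-2}W^{-1/4}.$$

As in the proof of Theorem 3, $(\mathcal I_W^\sigma)^{-1/2}\ge a_--2/W$. In the other direction, $a_+\ge W^{-1/4}$ implies that:

$$\mathrm e^{-\mathcal I^\sigma_W}\le\mathrm e^{-1/a_+^2}+\mathrm e^{-\sqrt W}/W\le(1+1/W)\,\mathrm e^{-1/a_+^2}.$$

So $(\mathcal I_W^\sigma)^{-1/2}\le a_++1/W$. ∎

**Proof of Corollary 2.** Let $I\le I'$ be the two information contents, in increasing order. By (7), $1-I/I'\le3\Lambda I/\sqrt W\le\gamma/2$. Hence $I'\le(1+\gamma)I$. ∎

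**Proof of Corollary 3.** Since $\pi_\infty\ge\frac12$, both $S$ and $S\cup\{(x_0,c_0)\}$ have infinite width information content at most $2\mathcal I_\infty$. By (7) and the bound on $W$, both have finite width information content at most $4\mathcal I_\infty$. Applying (7) again, the finite and infinite width values differ by at most $24\Lambda\mathcal I_\infty^2/\sqrt W\le\gamma/2$ for each set. At either width, $-\ln\pi$ is the difference between the information contents of the two sets. So $|\pi_W-\pi_\infty|\le|\ln\pi_W-\ln\pi_\infty|\le\gamma$. ∎

### A.4 Sharpness

A kernel $K\succeq\lambda\mathbb I$ with unit diagonal has $\det K\le1$, so its Gaussian density is at least $(2\pi)^{-n/2}\mathrm e^{-\|z\|_2^2/2\lambda}$. Integrating over an orthant gives:

$$\mathcal I(K)\le n\ln(2/\sqrt\lambda). \tag{16}$$

**Proof of Theorem 5(a).** In this proof, implied constants may depend on $L$. Let $k:=2\lceil\log_2W\rceil$, and let $n$ be the least multiple of $2k$ above $\sqrt W\ln^7W$. With $d_0=n+2$ and $\omega_i:=\pi i/k$, set:

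$$x_i:=\sqrt{d_0/2}\;(\cos\omega_i,\ \sin\omega_i,\ e_i),\qquad c_i:=(-1)^i.$$

The off-diagonal entries of $\Sigma_0$ are $\frac12\cos(\omega_i-\omega_j)$. So $\theta\ge\pi/3$, and Lemma 3 gives $1/\lambda=O(\ln^{3/2}W)$.

*Infinite width.* The upper bound on $\mathcal I^\sigma_\infty$ follows from (16), applied to $(\Sigma+\sigma^2\mathbb I)/(1+\sigma^2)$.

For the lower bound, note that:

$$(\Sigma_0^{\odot m})_{ij}=2^{-m}\cos^m(\omega_i-\omega_j)+(1-2^{-m})\,\delta_{ij}.$$

The labels have frequency $k$ on this grid, so they are orthogonal to every trigonometric polynomial of degree below $k$. By (14), $c^T(\Sigma+\sigma^2\mathbb I)c\le2n+2^{-k}n^2\le3n$.

Let $z\sim\mathcal N(0,\Sigma+\sigma^2\mathbb I)$. On the orthant, $c^Tz=\|z\|_1$. Since $z$ contains an independent $\mathcal N(0,\lambda\mathbb I)$ component, $\mathbb E\,\mathrm e^{-2\|z\|_1/\sqrt\lambda}\le(2\pi)^{-n/2}$. Therefore:

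$$\mathrm e^{-\mathcal I^\sigma_\infty}\le\mathbb P\big[\|z\|_1\le\tfrac n4\sqrt\lambda\big]+\mathbb P\big[c^Tz\ge\tfrac n4\sqrt\lambda\big]\le\Big(\frac{\mathrm e}{2\pi}\Big)^{n/2}+\mathrm e^{-\lambda n/96}.$$

This gives $\mathcal I_\infty^\sigma\ge\sqrt W\ln^5W$ for large $W$.

*Finite width.* For $1\le j\le2k$, define $y_j\in\mathbb R^n$ by $y_{ji}:=\sin(\omega_j-\omega_i)$. Since $k$ is even, a geometric sum gives $\sum_{m=0}^{k-1}(-1)^m\sin(\pi m/k)=-\tan\frac\pi{2k}$. Hence $2k$ neurons can express the labels:

$$\sum_{j=1}^{2k}(-1)^{j+1}\varphi(y_{ji})=\sqrt2\,c_i\tan\frac\pi{2k}. \tag{17}$$

These neurons will be planted in the last hidden layer. By Lemma 2, with probability at least $\frac12$ the earlier layers satisfy $\rho(\hat K_{L-2},\Sigma_{L-2})\le\eta=O(\ell^4/\sqrt W)$. Fix such layers. Let $v_i$ denote the normalised inputs to the last hidden layer, whose Gram matrix is $\hat K_{L-2}$.

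The linear term of (13) gives $\Sigma_{l+1}\succeq\frac12\Sigma_l$. Also $\Sigma_0\succeq\frac12y_jy_j^T$. So for all $t$,

$$2^{-L/2}\,t^Ty_j\le\|t\|_{\Sigma_{L-2}}\le\|t\|_{\hat K_{L-2}}+\eta\|t\|_1.$$

The right-hand side is the support function of the compact convex set

$$\big\{(w^Tv_i)_{i\le n}+\zeta\ :\ \|w\|_2\le1,\ \|\zeta\|_\infty\le\eta\big\}.$$

This set therefore contains $2^{-L/2}y_j$. So there are vectors $w_j$ with $\|w_j\|_2=O(1)$ and $|w_j^Tv_i-y_{ji}|=O(\eta)$ for all $i$.

Let $s^2:=C_1k\ell\sqrt W$ for a large constant $C_1$. Define a measure $\mathbb Q$ on the last two layers by shifting the prior. For each $j\le2k$, add $sw_j$ to the incoming weights of unit $j$, and add $(-1)^{j+1}s$ to its outgoing weight. Then:

$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)=O(ks^2)=O(\ell^3\sqrt W).$$

By Gaussian tail bounds, the following two statements hold together with $\mathbb Q$-probability at least $\frac12$, with constants independent of $C_1$.

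- The unshifted parts of all pre-activations in the last hidden layer, and of all outgoing weights, are $O(\sqrt\ell)$.
- The units $j>2k$ and the noise contribute $O(\ell)$ to every output. Indeed, given the pre-activations, this contribution is Gaussian with variance $O(\ell)$.

On this event, (17) and the homogeneity of $\varphi$ show that the $i$th output equals:

$$C_1k\ell\left[\sqrt2\,c_i\tan\frac\pi{2k}+O\big(k\eta+k\sqrt\ell/s\big)\right]+O(\ell).$$

The error inside the brackets is $o(1/k)$, while $\tan\frac\pi{2k}\ge1/k$. So for large $C_1$ and $W$, every output has the correct sign.

By the data processing inequality, an event of $\mathbb Q$-probability at least $\frac12$ has $\mathbb P$-probability at least $\frac14\mathrm e^{-2\,\mathrm{KL}(\mathbb Q\|\mathbb P)}$. Averaging over the earlier layers gives $\mathcal I^\sigma_W=O(\ell^3\sqrt W)$, which is at most $\sqrt W\ln^4W$ for large $W$. ∎

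**Proof of Theorem 5(b).** Let $n:=\lceil W\ln^3W\rceil$ and $d_0:=\lceil16\ln n\rceil$. By Hoeffding's inequality and a union bound, there are $n$ vectors in $\{\pm1\}^{d_0}$ with $\theta\ge\pi/3$. By Lemma 3 and (16), every labelling of these inputs has $\mathcal I_\infty=O(n\ln\ln n)$, which is at most $W\ln^4W$ for large $W$.

A depth two relu network with $P$ weights has VC dimension $O(P\ln P)$ (Bartlett et al., 2019). Here $P=W(d_0+1)$, so the VC dimension is $O(W\ln^2W)$, which is less than $n$ for large $W$. Some labelling therefore has an empty version space, and for that labelling $\mathcal I_W=\infty$. ∎
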